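# Finite-Alphabet Correlated Sampling and Rivest's Conjecture

Claude

*Autonomous unpublished manuscript*

## Abstract

Correlated sampling lets two parties with a common seed sample from different distributions and often obtain the same outcome. It underlies similarity hashing, replicable learning and drafter-invariant speculative decoding. MinHash and its weighted variants are worst-case optimal as the alphabet grows without bound. Rivest conjectured that MinHash is also exactly optimal on every finite alphabet, for sets of known sizes that share a known number $\ell\ge2$ of elements. We disprove this conjecture, already on seven elements. For sets of equal size it fails whenever the Jaccard similarity is at most $1/5$, and MinHash can lose a factor approaching $2$, the largest possible. The conjecture does hold when the similarity is at least $1/2$ and $\ell\ge12$. For arbitrary distributions on $n$ symbols at total variation distance at most $\delta$, we show that the classical guarantee $(1-\delta)/(1+\delta)$ (i) is exactly optimal for rational $\delta\le1/3$ and large $n$, (ii) can be beaten on every finite alphabet when $\delta>2/3$, and (iii) is always within $e^{-\Omega(\sqrt n)}$ of optimal. For rational $\delta>2/3$, the best improvement is $e^{-\Theta(n)}$.

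## 1 Introduction

Correlated sampling couples probability distributions through shared randomness, with no communication between the parties who hold them. It was developed for similarity search [4], for rounding linear programs [12] and for parallel repetition [10]. In learning theory it converts algorithms that are stable in total variation into replicable ones [5, 11]. In language modeling it gives speculative decoding whose output does not depend on the draft model [6].

For distributions at total variation distance $\delta$, the standard samplers agree with probability at least $(1-\delta)/(1+\delta)$. A coupling designed for one known pair achieves $1-\delta$. Bavarian, Ghazi, Haramaty, Kamath, Rivest and Sudan [2] proved that this loss is unavoidable when the alphabet may be arbitrarily large. Their hard instance consists of two independent random sets, whose fluctuations leave an inverse-polynomial slack on a given alphabet. Sharpness at special distances, such as reciprocals of integers, was shown by Angel and Spinka [1] and by Daliri, Musco and Suresh [6]. Moulton and Jiang [13] proved a Pareto optimality property of the weighted sampler.

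Finite alphabets are less well understood. On two symbols, a shared uniform threshold is optimal for all pairs at once. Rivest found a strategy that beats MinHash for two sets that cover the alphabet and share exactly one element. He conjectured that no improvement is possible once they share two or more. Bavarian et al. [2] state this conjecture and leave it open, together with the question of the optimal error on a fixed alphabet.

We show that the conjecture is false for every intersection size $\ell\ge2$. Our strategies place the alphabet on a line in a shared random order. The first modifies MinHash on the three leading positions. The second selects a minimum of each player's cumulative count, and nearly matches the maximal coupling when the overlap is small. In the other direction, a spectral argument proves the conjecture exactly when the overlap is large.

We then turn to general distributions. A weighted version of the three-position rule improves the classical guarantee on every finite alphabet when $\delta>2/3$. We also prove that no sampler can improve it by more than a superpolynomially small amount.

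## 2 Background

Let $\mathcal P_n$ be the set of distributions on $[n]$. A *strategy* consists of a random seed $\omega$ and maps $f,g$ such that $f(P,\omega)\sim P$ and $g(Q,\omega)\sim Q$. Alice runs $f$ and Bob runs $g$. The optimal worst-case agreement is
$$
\mathcal A_n(\delta)=\sup_{\text{strategies}}\ \inf_{\substack{P,Q\in\mathcal P_n\\ d_{\rm TV}(P,Q)\le\delta}}\Pr\big[f(P,\omega)=g(Q,\omega)\big].
$$
The samplers of [10, 12] give
$$
\mathcal A_n(\delta)\ge J_\delta:=\frac{1-\delta}{1+\delta}.
$$

**Uniform distributions on sets.** Suppose that $P$ and $Q$ are promised to be uniform on sets $A,B\subseteq[n]$ with $|A|=a$, $|B|=b$ and $|A\cap B|=\ell\ge1$. Let $\mathcal V_n(a,b,\ell)$ be the optimal worst-case agreement under this promise. We write
$$
C=A\cap B,\qquad S=A\setminus B,\qquad T=B\setminus A,\qquad O=[n]\setminus(A\cup B),
$$
$$
s=a-\ell,\qquad t=b-\ell,\qquad m=a+b-\ell,\qquad J=\ell/m .
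$$
Thus $J$ is the Jaccard similarity. MinHash outputs the first element of each set in a shared random order, and agrees with probability $J$. No coupling agrees with probability more than $\ell/\max(a,b)$. Hence
$$
J\le\mathcal V_n(a,b,\ell)\le\frac{\ell}{\max(a,b)}<2J. \tag{1}
$$
In this notation the conjecture reads as follows.

**Conjecture (Rivest; see [2]).** *If $\ell\ge2$ and $n\ge m$, then $\mathcal V_n(a,b,\ell)=J$.*

**Selectors.** A *selector* is a deterministic map with $f(A)\in A$. The value $\mathcal V_n$ is the maximum of $\Pr[f(A)=g(B)]$ over pairs of selectors, where $(A,B)$ is uniform among the promised pairs. Indeed, fixing the seed of a strategy gives selectors. Conversely, conjugating selectors by a shared uniform permutation makes the outputs uniform and gives every promised pair the same agreement. This is the constrained agreement formulation of [2].

## 3 Correlated Sampling on a Finite Alphabet

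We begin with sets, where both the constructions and the obstruction are easiest to see. All proofs are in Appendix A.

### 3.1 Uniform Distributions on Sets

The truth of the conjecture at $(a,b,\ell)$ does not depend on $n$.

**Proposition 1.** *For all $n\ge m$,*
$$
\binom nm^{-1}(\mathcal V_m-J)\ \le\ \mathcal V_n-J\ \le\ \mathcal V_m-J .
$$

It therefore suffices to study sets that cover the alphabet.

**A cyclic rule.** Let $e_0,e_1,e_2,\dots$ be the shared random order. Each player looks at which of $e_0,e_1,e_2$ lie in their own set, and reads the indices modulo $3$.

| Elements held | Alice outputs | Bob outputs |
|---|---|---|
| all three | $e_0$ | $e_0$ |
| $e_i$ and $e_{i+1}$ only | $e_{i+1}$ | $e_i$ |
| $e_i$ only | $e_i$ | $e_i$ |
| none | her first element | his first element |

On a three-element alphabet, the second row is Rivest's strategy for $\ell=1$.

**Proposition 2.** *If $m\ge3$, then*
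$$
\mathcal V_m(a,b,\ell)\ \ge\ J+\frac{\ell\,\big(st-(\ell-1)(s+t)\big)}{m(m-1)(m-2)} .
$$

**Corollary 3.** *If $\ell\ge2$ and $st>(\ell-1)(s+t)$, then Rivest's conjecture is false for every $n\ge m$. In particular, it is false whenever $\ell\ge2$, $a=b$ and $J\le1/5$.*

For example, $\mathcal V_7(4,5,2)\ge31/105$, whereas MinHash achieves $30/105$.

**Size of the gain.** The cyclic rule gains little. A rule that reads a longer stretch of the order nearly attains the upper bound in (1).

**Proposition 4.** *For all $a,b,\ell$,*
$$
\mathcal V_m(a,b,\ell)\ \ge\ \big(1-24\sqrt J\big)\,\frac{\ell}{\max(a,b)} .
$$
*If $a=b$, the bound with $25$ in place of $24$ is attained with both players using the same rule.*

For $a=b$ and $J\to0$, the ratio to MinHash tends to $2$. The second statement gives a single coupling of the uniform distributions on all $a$-subsets of $[2a-\ell]$. This coupling is nearly maximal for every pair of subsets that covers the alphabet.

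**Exact optimality.** When the overlap is large, no strategy gains anything.

**Proposition 5.** *Suppose that $\ell\ge2$ and*
$$
\frac{s}{a-1}+\frac{t}{b-1}\le\frac{\sqrt{ab}}{m}. \tag{2}
$$
*Then $\mathcal V_n(a,b,\ell)=J$ for every $n\ge m$. Condition (2) holds whenever $J\ge1/2$ and $\ell\ge12$.*

### 3.2 General Distributions

Uniform distributions on two $a$-sets with $|A\setminus B|=s$ are at distance $s/a$, and their Jaccard similarity is $J_{s/a}$. Proposition 5 therefore has the following consequence.

**Corollary 6.** *Let $\delta\in(0,1/3]$ be rational, and write $\delta=s/a$ with $a-s\ge12$. Then $\mathcal A_n(\delta)=J_\delta$ for every $n\ge a+s$.*

At large distances, the cyclic rule can be made to work without any promise on the shape of the distributions.

**Proposition 7.** *For every $\delta\in(2/3,1)$ there is $K<\infty$ such that, for all $n\ge2$,*
$$
\mathcal A_n(\delta)\ge J_\delta+e^{-Kn}.
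$$

The gain is small, and this is necessary.

**Proposition 8.** *For every $\delta\in(0,1)$ there is $c>0$ such that, for all sufficiently large $n$,*
$$
\mathcal A_n(\delta)\le J_\delta+e^{-c\sqrt n}.
$$
*If $\delta$ is rational, then $\mathcal A_n(\delta)\le J_\delta+e^{-cn}$.*

Together, Propositions 7 and 8 give $\mathcal A_n(\delta)=J_\delta+e^{-\Theta(n)}$ for rational $\delta\in(2/3,1)$.

## 4 Learning with Shared Randomness

**Speculative decoding.** In the drafter-invariant scheme of [6], a draft model and a target model sample a token from the same seed. The draft is accepted if the two tokens agree. Thus $\mathcal A_n(\delta)$ is the best acceptance probability that can be guaranteed on a vocabulary of size $n$. Gumbel sampling guarantees exactly $J_\delta$ for $n\ge3$, as the pair $(1-\delta,\delta,0)$, $(1-\delta,0,\delta)$ shows. It is exactly minimax in the range of Corollary 6, and it is not minimax for $\delta>2/3$. By Proposition 8, the possible worst-case improvement vanishes faster than any power of the vocabulary size.

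**Replicability.** The reductions in [5, 11] apply a correlated sampler to the output distributions of a stable learner. Our upper bounds allow the two runs to use different rules, so they also apply when the rules coincide. Hence a black-box sampler gains almost nothing from the hypothesis class being finite, unless the class is small.

## 5 Conclusion

Rivest's conjecture is false for sets with small overlap and true for sufficiently large sets with large overlap. The same division appears for general distributions, where the benefit of a finite alphabet is always superpolynomially small.

Three questions remain. We have not located the transition, which for large sets of equal size lies between $J=1/5$ and $J=1/2$. We do not know whether the error $\sqrt J$ in Proposition 4 is of the right order. Finally, for irrational $\delta>2/3$, the exponent of the optimal gain is only known to lie between $\sqrt n$ and $n$.

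## References

[1] O. Angel and Y. Spinka. Pairwise optimal coupling of multiple random variables. arXiv preprint, 2019.

[2] M. Bavarian, B. Ghazi, E. Haramaty, P. Kamath, R. L. Rivest and M. Sudan. Optimality of correlated sampling strategies. *Theory of Computing*, 16, 2020.

[3] J. Bertrand. Solution d'un problème. *Comptes Rendus de l'Académie des Sciences*, 105, 1887.

[4] A. Z. Broder. On the resemblance and containment of documents. *Compression and Complexity of Sequences*, 1997.

[5] M. Bun, M. Gaboardi, M. Hopkins, R. Impagliazzo, R. Lei, T. Pitassi, S. Sivakumar and J. Sorrell. Stability is stable: connections between replicability, privacy, and adaptive generalization. *STOC*, 2023.

[6] M. Daliri, C. Musco and A. T. Suresh. Coupling without communication and drafter-invariant speculative decoding. *ISIT*, 2025.

[7] Y. Filmus. An orthogonal basis for functions over a slice of the Boolean hypercube. *Electronic Journal of Combinatorics*, 23, 2016.

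[8] C. Greene and D. J. Kleitman. Strong versions of Sperner's theorem. *Journal of Combinatorial Theory, Series A*, 20, 1976.

[9] H. S. Witsenhausen. On sequences of pairs of dependent random variables. *SIAM Journal on Applied Mathematics*, 28, 1975.

[10] T. Holenstein. Parallel repetition: simplifications and the no-signaling case. *STOC*, 2007.

[11] A. Kalavasis, A. Karbasi, S. Moran and G. Velegkas. Statistical indistinguishability of learning algorithms. *ICML*, 2023.

[12] J. Kleinberg and É. Tardos. Approximation algorithms for classification problems with pairwise relationships: metric labeling and Markov random fields. *Journal of the ACM*, 49, 2002.

[13] R. Moulton and Y. Jiang. Maximally consistent sampling and the Jaccard index of probability distributions. *ICDM*, 2018.

## A Proofs

### A.1 Dependence on the Alphabet

*Proof of Proposition 1.* Conditionally on $A\cup B$, the pair $(A,B)$ is a uniform instance on $m$ elements. This gives $\mathcal V_n\le\mathcal V_m$.

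For the lower bound, a player whose set meets $[n-m]$ outputs its smallest element. Otherwise the player uses an optimal selector on the last $m$ elements.

With probability $\binom nm^{-1}$ the union consists of the last $m$ elements, and the conditional agreement is $\mathcal V_m$. Any other union has its smallest element in $[n-m]$. That element belongs to $C$ with conditional probability $J$, and then both players output it. ∎

### A.2 The Cyclic Rule

*Proof of Proposition 2.* Since $n=m$, every element has type $C$, $S$ or $T$. Condition on the multiset of types of $e_0,e_1,e_2$.

- For $CCC$, both players output $e_0$.
- For $CCS$, $CCT$, $CSS$ and $CTT$, one player holds all three elements and outputs $e_0$. The other holds one or two, and uses a rule that commutes with rotating the indices. They agree with probability $1/3$.
- For $CST$, let $e_i$ be the common element. Both players output it when $e_{i-1}\in S$ and $e_{i+1}\in T$, which has probability $1/2$.

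Let $X$ be the number of common elements among the three, so that $\mathbb E[X/3]=J$. The conditional agreement minus $X/3$ equals $1/6$ for $CST$ and $-1/3$ for $CCS$ and $CCT$. It is nonnegative in all other cases. Hence
$$
\Pr[\text{agree}]\ \ge\ J+\tfrac16\Pr[CST]-\tfrac13\Pr[CCS\text{ or }CCT]. \tag{3}
$$
The two probabilities on the right are $6\ell st$ and $3\ell(\ell-1)(s+t)$, each divided by $m(m-1)(m-2)$. ∎

*Proof of Corollary 3.* Combine Propositions 1 and 2. If $a=b$ and $J\le1/5$, then $s=t\ge2\ell>2(\ell-1)$. ∎

*Proof of Proposition 7.* We modify the standard representation of correlated sampling by random points under a graph [1, 10, 12].

**The strategy.** The seed is a unit-intensity Poisson process of triples (symbol, height, time) in $[n]\times[0,\infty)^2$. For a nonnegative vector $v$, put $\Gamma_v=\{(i,h):h<v_i\}$. Fix $\tau>0$, and call a point *early* if its time is at most $\tau$. Let $H_i$ be the least height of an early point with symbol $i$. The $H_i$ are independent exponential variables of mean $1/\tau$.

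Consider a player with distribution $P$. If $\Gamma_P$ contains an early point, the player selects the earliest one. Otherwise $\Gamma_P\subseteq\Gamma_H$. In that case, let $e_0,e_1,\dots$ be the points of $\Gamma_H$ after time $\tau$, in order of arrival. The player applies the cyclic rule to this sequence and the set $\Gamma_P$. In both cases the output is the symbol of the selected point.

Given the early points, the $e_j$ are independent and uniform on $\Gamma_H$. The selected index depends only on which of them lie in $\Gamma_P$. In both cases the selected point is therefore uniform on $\Gamma_P$, and the output has law $P$.

**Agreement.** Let $d=d_{\rm TV}(P,Q)$ and $U=\Gamma_P\cup\Gamma_Q$. The region $U$ has area $1+d$. Its common part has area $1-d$, and each private part has area $d$. Given that $U$ contains an early point, the earliest such point is common with probability $J_d$, and then the players agree.

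With probability $e^{-\tau(1+d)}$, the region $U$ contains no early point. Condition on this event. By memorylessness, the expected area of $\Gamma_H\setminus U$ is $n/\tau$. As $\Gamma_H$ has area at least $1$, all of $e_0,e_1,e_2$ lie in $U$ except with probability at most $3n/\tau$. When they do, they are independent and uniform on $U$. The case analysis leading to (3) then gives agreement at least $J_d+\gamma(d)$, where
$$
\gamma(d)=\frac{(1-d)d^2-2d(1-d)^2}{(1+d)^3}=\frac{d(1-d)(3d-2)}{(1+d)^3}.
$$
Consequently,
$$
\Pr[\text{agree}]\ \ge\ \max\Big\{J_d+e^{-\tau(1+d)}\big(\gamma(d)-3n/\tau\big),\ (1-e^{-\tau})J_d\Big\}.
$$

Choose $\delta_1\in(2/3,\delta)$, and let $\gamma_0>0$ be the minimum of $\gamma$ on $[\delta_1,\delta]$. Set $\tau=K_0n$, where $K_0$ is large enough that $3/K_0\le\gamma_0/2$ and $(1-e^{-K_0})J_{\delta_1}>J_\delta$.

For $d\in[\delta_1,\delta]$, the agreement is at least $J_\delta+\gamma_0e^{-2K_0n}/2$. For $d<\delta_1$, it exceeds $J_\delta$ by a positive constant. ∎

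### A.3 Nearly Maximal Agreement

The rule below is the parenthesis matching of Greene and Kleitman [8], restricted to a window. That matching pairs subsets that differ in one element. The proof shows that its choice is rarely affected by a few further differences.

Call a sequence *$U$-dominant* if, in every prefix, at least half of the entries belong to $U$. Consider a uniformly ordered sequence of length $r$ with $x$ entries in $U$. By the weak form of the ballot theorem [3], it is $U$-dominant with probability
$$
\Phi_r(x)=\Big(2-\frac{r+1}{x+1}\Big)_+ .
$$
This function vanishes for $x\le(r-1)/2$ and is $4/(r+1)$-Lipschitz.

Suppose that the sequence is sampled without replacement from a population of which $U$ forms at most half. Its number $X$ of entries in $U$ has mean at most $r/2$ and variance at most $r/4$. So $\mathbb E(X-\mathbb EX)_+\le\sqrt r/4$, and
$$
\Pr[U\text{-dominant}]\le\frac4{r+1}\Big(\frac{\sqrt r}4+\frac12\Big)\le\frac3{\sqrt{r+1}}. \tag{4}
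$$

*Proof of Proposition 4.* We may assume that $a\le b$ and $J<1/576$. Let $w=\lfloor1/(16J)\rfloor$, so that $1\le w\le m/16$. Let $e_1,\dots,e_w$ be the first $w$ elements of the shared order. For a set $U$, define the walk
$$
W_U(j)=2\,|U\cap\{e_1,\dots,e_j\}|-j,\qquad 0\le j\le w .
$$

**The strategy.** Bob knows $S$, because it is the complement of $B$. He finds the first minimizer $i$ of $W_S$, and outputs $e_i$ if $i\ge1$. Alice finds the last minimizer $i-1$ of $W_A$, and outputs $e_i$ if $i\le w$. In the remaining cases, a player outputs their first element.

Let $\mathsf L_i=(e_{i-1},\dots,e_1)$ and $\mathsf R_i=(e_{i+1},\dots,e_w)$. The definitions give the following.

- Bob's walk selects $e_i$ exactly when $e_i\in B$, $\mathsf L_i$ is $B$-dominant and $\mathsf R_i$ is $S$-dominant.
- Alice's walk selects $e_i$ exactly when $e_i\in A$, $\mathsf L_i$ is $T$-dominant and $\mathsf R_i$ is $A$-dominant.

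**Agreement.** Average over a uniform promised pair $(A,B)$. Bob's walk selects nothing only if the whole window is $S$-dominant. Given $B$ and the order, a selected element is common with probability $\ell/b$. By (4), his walk selects a common element with probability at least
$$
\frac\ell b\Big(1-\frac3{\sqrt{w+1}}\Big).
$$
Since $S\subseteq A$, Alice then selects the same element unless, for some $i$,
$$
e_i\in C,\qquad \mathsf R_i\text{ is }S\text{-dominant},\qquad \mathsf L_i\text{ is }B\text{-dominant but not }T\text{-dominant}.
$$

We bound these three events in turn. The first has probability $J$. Given the first, the second has probability at most $3/\sqrt{w-i+1}$, by (4) and $s\le(m-1)/2$.

Given also the types in $\mathsf R_i$, the sequence $\mathsf L_i$ is sampled from at least $m/2$ remaining elements. Its expected number of common elements is therefore at most $2J(i-1)$. Because $B=T\cup C$, the Lipschitz bound on $\Phi_{i-1}$ shows that the third event has conditional probability at most $8J$.

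Summing over $i$ gives a loss of at most $48J^2\sqrt w$. As $J\le\ell/b$,
$$
\Pr[\text{agree}]\ge\frac\ell b\Big(1-\frac3{\sqrt{w+1}}-48J\sqrt w\Big)\ge\frac\ell b\big(1-24\sqrt J\big).
$$

**A common rule.** Let $a=b$. We may assume that $J<1/625$, so $m>625$. Reserve the first element of the order. A player who holds it discards it and plays Alice on the remaining $m-1$ elements. A player who does not hold it plays Bob.

With probability $1-J$, exactly one player holds the reserved element. The remaining instance then has parameters $(a-1,a,\ell)$. The agreement is thus at least
$$
(1-J)\,\frac\ell a\Big(1-24\sqrt{\ell/(m-1)}\Big)\ \ge\ \frac\ell a\big(1-25\sqrt J\big).\qquad∎
$$

### A.4 Exact Optimality

We use two tools, here and in Appendix A.5. The first bounds the *maximal correlation* $\rho$ of $(A,B)$. This is the largest correlation between a function of $A$ and a function of $B$, taken to be $0$ if either set is deterministic.

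**Lemma 9.** *Let $(A,B)$ be uniform among pairs of subsets of a finite set with prescribed sizes and intersection size. For distinct $u_1,\dots,u_j\in A$ and distinct $v_1,\dots,v_j\notin A$, put*
$$
\lambda_j=\mathbb E\Big[\prod_{r=1}^j\big(1_B(u_r)-1_B(v_r)\big)\ \Big|\ A\Big].
$$
*Put $\lambda_j=0$ if no such elements exist. Define $\lambda_j'$ by exchanging $A$ and $B$. Then $\rho^2\le\max_{j\ge1}|\lambda_j\lambda'_j|$. In particular, if $A\cup B$ is the whole set, then $\rho^2\le|S||T|/(|A||B|)$.*

*Proof.* Consider the functions $\chi(X)=\prod_{r\le j}(1_X(u_r)-1_X(v_r))$, where $j\ge0$ and the $2j$ elements are distinct. These span all functions on the subsets of a given size [7]. Those with $j\ge1$ have mean zero, so they span the mean-zero functions.

Suppose that $A$ contains both or neither of some pair $u_r,v_r$. Exchanging these two elements preserves the conditional law of $B$ and negates $\chi(B)$. Hence $\mathbb E[\chi(B)\mid A]=0=\chi(A)$. For all other $A$, symmetry gives $\mathbb E[\chi(B)\mid A]=\lambda_j\chi(A)$. Likewise, $\mathbb E[\chi(A)\mid B]=\lambda'_j\chi(B)$.

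The composition of the two conditional expectations is self-adjoint. Its eigenvalues on mean-zero functions are among the $\lambda_j\lambda'_j$, and its norm there is $\rho^2$.

If $A\cup B$ is the whole set, then every $v_r\notin A$ lies in $B$. So $|\lambda_j|\le\Pr[u_1\notin B\mid A]=|S|/|A|$, and similarly $|\lambda_j'|\le|T|/|B|$. ∎

The second tool splits the agreement according to the type of one element. For selectors $f=f(A)$ and $g=g(B)$, and any law of $(A,B)$, define
$$
\alpha_i=\Pr[f=i\mid i\in C],\qquad \beta_i=\Pr[g=i\mid i\in C],\qquad \mu_i=\Pr[f=g=i\mid i\in C].
$$
Let $d_i=\alpha_i+\beta_i-2\mu_i$. This is the conditional probability that exactly one player outputs $i$. The players can agree only on an element of $C$. Therefore
$$
\Pr[f=g]=\sum_i\Pr[i\in C]\,\mu_i, \tag{5}
$$
and, for each fixed $i$,
$$
\Pr[f=g]\le\Pr[i\in C](1-d_i)+\Pr[i\in S,\,f\in C]+\Pr[i\in T,\,g\in C]+\Pr[i\in O,\,f=g]. \tag{6}
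$$

*Proof of Proposition 5.* By Proposition 1 we may take $n=m$. Put $x=s/(a-1)$, $y=t/(b-1)$ and $z=x+y$. Suppose that some selectors have $\Pr[f=g]>J$.

Fix $i$ and drop it from the subscripts. If $i\in A$ and $f(A)\ne i$, then
$$
\Pr[i\in S,\,f\in C\mid A]=\frac{s\ell}{a(a-1)}=x\Pr[i\in C\mid A].
$$
For all other $A$, the left side is zero. Hence $\Pr[i\in S,f\in C]=Jx(1-\alpha)$, and similarly $\Pr[i\in T,g\in C]=Jy(1-\beta)$. Since $O$ is empty, (6) forces
$$
d<x(1-\alpha)+y(1-\beta). \tag{7}
$$

Given $i\in C$, Lemma 9 applies to the other $m-1$ elements and gives $\rho^2\le xy$. Thus
$$
\mu\le\alpha\beta+\sqrt{xy}\,\sqrt{\alpha(1-\alpha)\beta(1-\beta)}. \tag{8}
$$
By the inequality of arithmetic and geometric means,
$$
2\mu\le2\alpha\beta+x\alpha(1-\beta)+y\beta(1-\alpha).
$$
Substituting this into (7) yields
$$
\alpha+\beta-2\alpha\beta<z(1-\alpha\beta).
$$

Let $r=\sqrt{\alpha\beta}$. The left side is at least $2r(1-r)$. It follows that $r<1$ and $r(2-z)<z$. We also have $\sqrt{xy}\le z/2$ and $\sqrt{(1-\alpha)(1-\beta)}\le1-r$. So (8) gives
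$$
\mu\le r^2+\frac z2\,r(1-r)=\frac r2\big(z+r(2-z)\big)\le zr .
$$

This holds for every $i$. Given $i\in C$, the set $A$ is uniform among the $a$-sets that contain $i$. Hence $\sum_i\alpha_i=m/a$, and similarly $\sum_i\beta_i=m/b$. By (5), Cauchy–Schwarz and (2),
$$
\Pr[f=g]\le Jz\sum_i\sqrt{\alpha_i\beta_i}\le\frac{Jzm}{\sqrt{ab}}\le J,
$$
which is a contradiction.

Finally, let $J\ge1/2$ and $\ell\ge12$. Then $s+t\le\ell$. The function $u\mapsto u/(\ell-1+u)$ is increasing and concave, so
$$
z\le\frac{2\ell}{3\ell-2}\le\frac{12}{17}<\frac1{\sqrt2}.
$$
Also $ab=\ell m+st\ge m^2/2$. This proves (2). ∎

### A.5 The Upper Bound for General Distributions

*Proof of Proposition 8.* Fix $\delta$, and put $p=1-\delta$ and $q=\delta/(1+\delta)$, so that $J_\delta=1-2q$. We build weighted sets that resemble the independent random sets of [2], but whose distance does not fluctuate at all. We then show that their argument is stable under this change.

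**Step 1: the hard instance.** Take $M$ disjoint groups of $N$ elements, and give the elements of group $j$ weight $2^{-j}$. Let $L$ be an integer with $L=(1-\delta^2)N+O(1)$. Put
$$
y=\frac{\lfloor(2^M-1)qL\rfloor}{2^M-1},\qquad J^*=1-\frac{2y}L .
$$
For large $N$ we have $J_\delta\le J^*\le J_\delta+2^{-M}$.

For $1\le j\le M+1$, let $\theta_j$ be the fractional part of $-(2^{j-1}-1)y$. Then $\theta_1=\theta_{M+1}=0$, and $y-2\theta_j+\theta_{j+1}$ is an integer. Let the $\xi_j$ be independent centered Bernoulli($\theta_j$) variables, so that $\xi_1=\xi_{M+1}=0$. Define
$$
s_j=y+2\xi_j-\xi_{j+1},\qquad 1\le j\le M .
$$
Each $s_j$ is an integer with mean $y$ and $|s_j-y|\le3$. By telescoping,
$$
\sum_j2^{-j}s_j=y\sum_j2^{-j}. \tag{9}
$$

Let $\mathbf t=(t_j)$ be an independent copy of $\mathbf s=(s_j)$. Given these vectors, partition each group independently and uniformly into $S,T,C,O$, with respective sizes
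$$
s_j,\qquad t_j,\qquad L-s_j-t_j,\qquad N-L .
$$
Let $P$ and $Q$ be the normalized weights on $A=C\cup S$ and $B=C\cup T$. By (9), the two normalizing constants coincide, and
$$
d_{\rm TV}(P,Q)=\frac y{L-y}\le\frac q{1-q}=\delta .
$$
The set $A$ determines $P$, and $B$ determines $Q$. So for $n\ge MN$, the value $\mathcal A_n(\delta)$ is at most the best agreement of two selectors under this law.

**Step 2: properties of the instance.** Let $0<\eta<\delta^2/2$. For a set $R$ with $|R|\le\eta N$, let $\Pr_R$ be the law conditioned on $R\subseteq O$. Let $V_R$ be the best agreement of two selectors under $\Pr_R$.

The probability that $R\subseteq O$ does not depend on $(\mathbf s,\mathbf t)$. The conditioning therefore just deletes $R$ from the groups. Below, all elements lie outside $R$. We write $o(1)$ for a quantity that tends to zero as $\eta\to0$ and $N\to\infty$, uniformly in $M$, $R$, the selectors and the elements involved.

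**(a)** *For every $i$, we have $\Pr_R[i\in C]=J^*\Pr_R[i\notin O]$. Moreover, $\Pr_R[i\in C]=p^2+o(1)$ and $\Pr_R[i\in O]=\delta^2+o(1)$.*

The identity holds because $\mathbb Es_j=\mathbb Et_j=y$. The estimates hold because, in every group, the proportions of $C,S,T,O$ are always within $o(1)$ of $p^2,p\delta,p\delta,\delta^2$.

**(b)** *For distinct $i,k\in A$,*
$$
\Pr\nolimits_R[i\in C\mid A]=p+o(1),\qquad \Pr\nolimits_R[i\in S,\,k\in C\mid A]=\delta p+o(1).
$$
*For every set $I$, we have $\Pr_R[A\cap I\ne\emptyset]\le1-\delta^{|I|}+o(1)$. The same statements hold for $B$, with $T$ in place of $S$.*

These also follow from the proportions. The last estimate is immediate for sets of bounded size. It is uniform in $|I|$ because its right side tends to $1$ as $|I|$ grows.

**(c)** *Let $F$ be an event determined by $A$, and $G$ an event determined by $B$. Let $\varphi$ and $\psi$ be their probabilities under $\Pr_R$ given $i\in C$. Then*
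$$
\Pr\nolimits_R[F\cap G\mid i\in C]\le\varphi\psi+o(1)\sqrt{\varphi\psi}.
$$

To prove this, condition also on $(\mathbf s,\mathbf t)$, and apply Lemma 9 within each group, with $i$ removed. Given $A$, the $B$-memberships of any bounded number of elements are asymptotically independent Bernoulli($p$) variables, whether or not the elements lie in $A$. So $\lambda_j=o(1)$ for each fixed $j$.

For $j>j_0$, the value $|\lambda_j|$ is at most the probability that the first $j_0$ factors are nonzero. This probability is $(2p\delta)^{j_0}+o(1)\le2^{-j_0}+o(1)$. Since $j_0$ is arbitrary and $|\lambda'_j|\le1$, every group has maximal correlation $o(1)$.

The groups are conditionally independent. The maximal correlation of a tuple of independent pairs is the largest of their maximal correlations [9]. Hence
$$
\Pr\nolimits_R[F\cap G\mid i\in C,\mathbf s,\mathbf t]\le\varphi(\mathbf t)\psi(\mathbf s)+o(1)\sqrt{\varphi(\mathbf t)\psi(\mathbf s)} .
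$$
Here the conditional probability $\varphi(\mathbf t)$ of $F$ depends only on $\mathbf t$, and the conditional probability $\psi(\mathbf s)$ of $G$ depends only on $\mathbf s$.

If $i$ lies in group $j$, conditioning on $i\in C$ multiplies the product law of $(\mathbf s,\mathbf t)$ by the density
$$
\frac{L-s_j-t_j}{L-2y}=1+o(1).
$$
The first term therefore averages to at most $(1+o(1))\varphi\psi$. Applying Cauchy–Schwarz to the second term proves (c).

**Step 3: a contraction.** We claim that, for small $\eta$ and large $N$, every $R$ with $|R|+1\le\eta N$ satisfies
$$
(V_R-J^*)_+\le\delta\max_{i\notin R}\,(V_{R\cup\{i\}}-J^*)_+ . \tag{10}
$$
Take optimal selectors for $\Pr_R$, and define $\alpha_i,\beta_i,\mu_i,d_i$ under this law.

*Case 1: some $i$ has $\alpha_i+\beta_i\ge2-p$.* Put $u=1-\alpha_i$ and $v=1-\beta_i$, so that $u+v\le p$. Apply (c) to the events $f\ne i$ and $g\ne i$. This gives
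$$
d_i\ge u+v-2uv-o(1)\sqrt{uv}\ge(u+v)\big(1-p/2-o(1)\big).
$$
Conditioning on $A$ and on $B$ as in the proof of Proposition 5, and using (b), we get
$$
\Pr\nolimits_R[i\in S,f\in C]+\Pr\nolimits_R[i\in T,g\in C]\le(\delta+o(1))(u+v)\Pr\nolimits_R[i\in C].
$$
Since $1-p/2>\delta$, the first three terms of (6) sum to at most $\Pr_R[i\in C]$. By (a),
$$
V_R\le J^*\Pr\nolimits_R[i\notin O]+\Pr\nolimits_R[i\in O]\,V_{R\cup\{i\}} .
$$
As $\Pr_R[i\in O]\le\delta$, this proves (10) in this case.

*Case 2: every $i$ has $\alpha_i+\beta_i<2-p$.* Let $h_i=\frac12(\Pr_R[f=i]+\Pr_R[g=i])$, so that $\sum_ih_i=1$. By (a) and (b),
$$
h_i=(1+o(1))\,p\,\frac{\alpha_i+\beta_i}2 .
$$
Together with (5) and (c), this gives $V_R\le\sum_ih_i^2+o(1)$.

Sort the $h_i$ in decreasing order, extend the sequence by zeros, and put $H_r=h_1+\dots+h_r$. By (b), $H_r\le1-\delta^r+o(1)$ for all $r$. By the assumption of this case, $H_1\le p-p^2/2+o(1)$.

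Compare with the sequence $\pi_r=p\delta^{r-1}$, whose partial sums are $1-\delta^r$. Summation by parts gives
$$
\sum_rh_r^2=\sum_r(h_r-h_{r+1})H_r\le\sum_rh_r\pi_r+o(1),
$$
$$
\sum_rh_r\pi_r=\sum_r(\pi_r-\pi_{r+1})H_r\le\sum_r\pi_r^2-(\pi_1-\pi_2)\frac{p^2}2+o(1).
$$
We have $\sum_r\pi_r^2=J_\delta$ and $\pi_1-\pi_2=p^2$. Hence $V_R\le J_\delta-p^4/2+o(1)<J^*$, and (10) holds.

**Step 4: choice of parameters.** Fix $\eta$ so that (10) holds for all large $N$. Iterating from $R=\emptyset$ gives, for $n\ge MN$,
$$
\mathcal A_n(\delta)\le V_\emptyset\le J^*+\delta^{\lfloor\eta N\rfloor}.
$$

For general $\delta$, take $M=N=\lfloor\sqrt n\rfloor$ and use $J^*\le J_\delta+2^{-M}$.

For rational $\delta$, take $M=1$ and $N=n$, and let $L$ be the largest multiple of the denominator of $q$ that is at most $(1-\delta^2)N$. Then $y=qL$ and $J^*=J_\delta$, which gives the exponential bound. ∎
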